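\documentclass[aps,pra,10pt,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal capacity of associative memories under quantum annealing recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It has been proposed that recall by quantum annealing lets an Ising network store exponentially many random memories. We determine the capacity, up to constant factors, for a noiseless, fully connected annealer with a linear schedule, a uniform transverse field and an unrestricted learning rule. The $N$-bit probe enters as a local field and has a fixed fraction $0<f<1/2$ of wrong bits. The network has $\kappa N$ qubits, hidden ones included, where $\kappa$ is a sufficiently large constant. Let $\tau$ bound the product of the annealing time and the largest coupling. Once $\tau$ exceeds a fixed power of $N$, the capacity is $\Theta(\min\{N\ln\tau,\,2^N/\binom{N}{\lfloor fN\rfloor}\})$. In particular, $e^{C_1N}$ memories can be recalled with failure probability $e^{-C_2N}$ if $C_1+C_2<\ln2+f\ln f+(1-f)\ln(1-f)$, and no method achieves a larger sum. For this, a doubly exponential $\tau$ is necessary and sufficient, while polynomial $\tau$ gives $\Theta(N\ln N)$ memories. Equilibrium recall cannot reach exponential capacity. With couplings of any size and precision, Gibbs and ground states on $O(N)$ qubits recall $O(N\ln N)$ memories for Ising Hamiltonians and $O(N^2)$ for two-local quantum Hamiltonians. A uniform transverse field attains the second bound.
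\end{abstract}
\maketitle

\section{Introduction}

An associative memory model (AMM) restores a stored bit string from a corrupted copy. It consists of a learning rule, which turns the memories into couplings, and a recall method. A Hopfield network of $N$ neurons \cite{hopfield} stores of order $N/\ln N$ random memories exactly under the Hebb rule \cite{mceliece}, and of order $N$ with optimal couplings \cite{cover,gardner}. Exponential capacity is known when the energy has one term for each memory \cite{demircigil,lucibello}, or when the memories form a specially chosen code \cite{hillar,chaudhuri}. Quantum models of high capacity place the memories in a state-preparation device or in a general quantum channel \cite{ventura,trugenberger,lewenstein}.

Quantum annealing (QA) offers a recall method that needs only pairwise couplings. The probe is applied as a local field, and a transverse field is turned off \cite{neigovzen,seddiqi}. Santra, Shehab and Balu \cite{santra} argued that this scheme stores $e^{C_1N}$ random memories with failure probability $e^{-C_2N}$. Their exponents satisfy $C_1+C_2=(1/2-f)^2/(1-f)$, where $fN$ is the radius of attraction. The argument assumes that all the memories are degenerate ground states of the Hebbian Hamiltonian, which is not so for many random memories. Wright and McMahon \cite{wright} later observed that the capacity of a quantum network is at most the number of bits that can be trained into its parameters. This does not say how many bits of a real coupling an anneal can use. Simulations of small networks do not test the claim \cite{bartkiewicz}. To our knowledge the capacity of QA recall has remained undetermined.

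Here we determine it for a closed, fully connected system with a sufficiently large linear number of qubits, optimizing over all learning rules. The answer depends on what the annealer is asked to do.
\begin{center}
\begin{tabular}{ll}
\hline
Recall from & Capacity\\
\hline
Ising Gibbs or ground state & $O(N\ln N)$\\
Two-local Gibbs or ground state\quad\ & $\Theta(N^2)$\\
Linear anneal of duration $\tau$ & $\Theta(N\ln\tau)$\\
\hline
\end{tabular}
\end{center}
The first two lines allow couplings of unlimited size and precision. The first refutes the claim of Ref.~\cite{santra} for the ground state of the problem Hamiltonian, under every learning rule. The second shows that quantum fluctuations raise the equilibrium capacity by a factor of order at least $N/\ln N$. The third is the main result. It holds from a fixed power of $N$ until the random memories become too crowded for any method to tell apart. Exponential capacity, with a better tradeoff than the one proposed, is therefore possible, but only away from equilibrium and at doubly exponential $\tau$.

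The difficulty lies in the lower bound. One sweep must read an unbounded number of bits from each coupling and compare exponentially many memories with the probe, using only $O(N)$ qubits. Reading many bits from one weight is a familiar device in classical learning theory \cite{bartlett}. Interference in diabatic anneals has been studied in Refs.~\cite{munoz,crosson}, and Refs.~\cite{imoto,werner} implement quantum gates in the transverse-field Ising model using non-monotonic controls. Our schedule is fixed and carries no information. The new step is to use the schedule itself to address the memory. At suitable instants it multiplies each coupling by rational numbers with coprime denominators, so that the resulting phases can be prescribed independently.

Section~\ref{sec:setup} defines the model, states the results, and proves the upper bounds and the equilibrium results. Section~\ref{sec:build} constructs the annealer. We conclude in Sec.~\ref{sec:disc}. The Appendices contain the perturbation and gap estimates.

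\section{Theoretical setup}
\label{sec:setup}

We describe the recall process in Sec.~\ref{sec:model} and define its capacity in Sec.~\ref{sec:def}. The results are stated in Sec.~\ref{sec:results}. Upper bounds follow in Sec.~\ref{sec:upper}, and equilibrium recall is treated in Sec.~\ref{sec:eq}.

\subsection{Recall by quantum annealing}
\label{sec:model}

There are $n$ qubits with Pauli operators $X_k,Z_k$. The first $N$ are visible and the rest are hidden. For a probe $\chi\in\{\pm1\}^N$ let
\begin{align}
H_{\rm mem}&=-\sum_{k<l}J_{kl}Z_kZ_l-\sum_kg_kZ_k,\label{eq:mem}\\
H_P&=H_{\rm mem}-h\sum_{i\le N}\chi_iZ_i,\label{eq:hp}\\
H_\chi(s)&=-(1-s)\sum_kX_k+sH_P .\label{eq:anneal}
\end{align}
The system starts in $\ket{+}^{\otimes n}$ and follows the Schr\"odinger equation for a time $T$, with $s=t/T$. The visible qubits are then measured in the $Z$ basis. We say that the machine \emph{returns} $\xi$ if this outcome has probability at least $2/3$. The \emph{cost} of the anneal is
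\begin{equation}
T\max\{1,|h|,|J_{kl}|,|g_k|\},
\end{equation}
which is its duration when the largest coefficient is scaled to one. A \emph{learning rule} is any map from lists of memories to $(J,g,h,T)$. It does not see the probe.

\subsection{Radius of attraction and capacity}
\label{sec:def}

Fix $0<f<1/2$ and put
\begin{equation}
R=\lfloor fN\rfloor,\qquad S_R=\binom NR,\qquad \rho=2^{-N}S_R .
\end{equation}
By Stirling's formula $\rho=e^{-N[I(f)+o(1)]}$, where
\begin{equation}
I(f)=\ln2+f\ln f+(1-f)\ln(1-f).
\end{equation}
Draw $p$ independent uniform memories $\xi^1,\dots,\xi^p\in\{\pm1\}^N$ and a uniform index $\mu$. Draw the probe uniformly among the strings at Hamming distance $R$ from $\xi^\mu$. Let $P_{\rm succ}$ be the probability that the machine returns $\xi^\mu$. The \emph{capacity} of a class of machines is the largest $p$ for which some learning rule achieves $P_{\rm succ}\ge1/2$. We write $C(N,\tau)$ for the capacity of anneals of cost at most $\tau$.

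\subsection{Capacity, annealing time and tradeoffs}
\label{sec:results}

\begin{theorem}\label{thm:cap}
There is an absolute constant $\kappa_0$ with the following property. Fix $0<f<1/2$ and an integer $\kappa\ge\kappa_0$, and let $n=\kappa N$. For all large $N$ and all $\tau\ge N^{\kappa_0}$,
\begin{equation}
C(N,\tau)=\Theta\big(\min\{N\ln\tau,\ 2^N/S_R\}\big).
\end{equation}
The implied constants depend only on $f$ and $\kappa$.
\end{theorem}

\begin{corollary}\label{cor:trade}
In the same setting let $C_1,C_2>0$ and $p=\lceil e^{C_1N}\rceil$, with $N$ large. If $C_1+C_2<I(f)$, some learning rule achieves $P_{\rm succ}\ge1-e^{-C_2N}$, and the least $\tau$ that suffices has $\ln\tau=\Theta(p/N)$. If $C_1+C_2>I(f)$, no recall method achieves this.
\end{corollary}

Pinsker's inequality gives $I(f)\ge2(1/2-f)^2$, so this tradeoff is strictly better than the one proposed in Ref.~\cite{santra}. The lower bounds come from the next theorem, in which neither the memories nor the errors need be random.

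\begin{theorem}\label{thm:store}
There is an absolute constant $c_0$ such that the following holds for large $N$. For every set of $p$ distinct memories and every radius $R$, there is an anneal (\ref{eq:anneal}) with $n\le c_0N$ and cost at most
\begin{equation}
\exp[c_0(p/N+\ln N)]
\end{equation}
that recalls as follows. Whenever exactly one memory is within distance $R$ of the probe, the measurement yields it with probability at least $1-1/N$.
\end{theorem}

In \emph{equilibrium recall} the visible qubits are measured in the Gibbs state of $H_{\rm mem}-h\sum_i\chi_iZ_i$. We allow any temperature and any real couplings. We also allow limits of such states along sequences of parameters that do not depend on $\chi$, which include the uniform mixture of ground states.

\begin{theorem}\label{thm:eq}
Fix $0<f<1/2$ and $\kappa$, and let $n=\kappa N$.

(a) If $H_{\rm mem}$ has the Ising form (\ref{eq:mem}), equilibrium recall has capacity $O(N\ln N)$.

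(b) If $H_{\rm mem}$ is any two-local qubit Hamiltonian, equilibrium recall has capacity $O(N^2)$.

(c) For any $N^2$ memories there are couplings on $7N$ qubits for which the ground state of $H_\chi(1/2)$ returns the memory nearest to $\chi$, whenever it is unique. Hence the bound in (b) is tight for $\kappa\ge7$.
\end{theorem}

Part (b) also covers the limit $T\to\infty$ of (\ref{eq:anneal}) at fixed couplings. For $s<1$ the ground state is nondegenerate by the Perron--Frobenius theorem, and it continues analytically to $s=1$. The adiabatic theorem, which permits finitely many level crossings \cite{kato}, shows that the anneal prepares this continuation. It is a limit of two-local Gibbs states.

\subsection{Upper bounds on the capacity}
\label{sec:upper}

\begin{lemma}\label{lem:count}
Suppose that for every list of $p$ probes there is a family of at most $\Pi$ lists of $p$ strings with this property: each machine in a given class agrees with one of the lists on all the probes where it returns a string. If $P_{\rm succ}\ge1/2$ in this class and $N$ is large, then $p=O(N^{-1}\ln(3\Pi))$.
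\end{lemma}

\begin{proof}
Draw one probe for each memory, independently. On average at least half the memories are returned, so with probability at least $1/3$ at least a quarter are. Given the probes, the memories are independent and uniform on spheres of size $S_R$. A fixed list therefore matches a quarter of them with probability at most $2^pS_R^{-p/4}$. Thus $\Pi\,2^pS_R^{-p/4}\ge1/3$, and $\ln S_R=\Theta(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap} and Corollary~\ref{cor:trade}, given Theorem~\ref{thm:store}]
The final state depends on the at most $n^2$ numbers $T,Th,TJ_{kl},Tg_k$, all in $[-\tau,\tau]$. Changing each by at most $1/(20n^2)$ changes $TH_\chi(s)$, and hence the final state, by at most $0.1$ in norm. Two machines this close cannot return different strings on the same probe. So we may take $\Pi=(40n^2\tau+1)^{n^2}$, and Lemma~\ref{lem:count} gives
\begin{equation}
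p=O(N\ln(N\tau)).\label{eq:uppertau}
\end{equation}
This is a version of the counting bound of Ref.~\cite{wright}.

Next we bound every recall method. Let $Y\sim{\rm Bin}(p-1,\rho)$ count the indices other than $\mu$ whose memories are at distance exactly $R$ from $\chi$. Given the memories and $\chi$, the index $\mu$ is uniform among the $1+Y$ candidates. The largest posterior probability of a string is at most the square root of the probability that two independent posterior samples give the same string. By Jensen's inequality,
\begin{equation}
P_{\rm succ}^2\le\mathbb E\Big[\frac1{1+Y}+\frac{Y}{(1+Y)S_R}\Big].\label{eq:post}
\end{equation}
Since $\mathbb E(1+Y)^{-1}\le1/(p\rho)$, the capacity is $O(1/\rho)$. Since $\mathbb E[Y/(1+Y)]\ge\frac14\min\{1,(p-1)\rho\}$, we also get $1-P_{\rm succ}\ge\frac1{16}\min\{1,(p-1)\rho\}$. This proves the last claim of the corollary.

Conversely, apply Theorem~\ref{thm:store} to the set of memories, leaving surplus qubits uncoupled. Recall can fail only if another memory is within distance $R$ of $\chi$. This has probability at most
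\begin{equation}
p\,2^{-N}\sum_{l\le R}\binom Nl\le\frac{p\rho}{1-2f}.\label{eq:ball}
\end{equation}
Take $\kappa_0=2c_0$. If $\tau\ge N^{\kappa_0}$, the cost is at most $\tau$ for every $p\le N\ln\tau/(2c_0)$. Together with (\ref{eq:uppertau}) and (\ref{eq:ball}), this proves the remaining claims.
\end{proof}

\subsection{Recall from equilibrium states}
\label{sec:eq}

We now prove Theorem~\ref{thm:eq}. In (a) and (b) only finitely many probes occur. We may therefore replace a limit state by a Gibbs state in which each returned string has probability at least $0.6$. The temperature is absorbed into the parameter vector $\theta$.

\begin{proof}[Proof of (a)]
The idea is that behind Chow's count of threshold functions \cite{chow} and Shtarkov's sum \cite{shtarkov}. Sample a configuration $\sigma^\mu\in\{\pm1\}^n$ for each probe $\chi^\mu$, independently. The probability $P_\theta(\sigma)$ of the whole array depends on $\sigma$ only through
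\begin{equation}
\sum_\mu\sigma^\mu_k\sigma^\mu_l,\qquad\sum_\mu\sigma^\mu_k,\qquad\sum_\mu\sum_{i\le N}\chi^\mu_i\sigma^\mu_i .
\end{equation}
These sums divide the arrays into at most $(pN+1)^{n^2}$ classes. On a class, $P_\theta$ is at most the reciprocal of its size. Hence
\begin{equation}
\sum_\sigma\sup_\theta P_\theta(\sigma)\le(pN+1)^{n^2}.
\end{equation}
Fix the subset of probes on which a string is returned. Different lists of returned strings define disjoint events, and each has probability at least $0.6^p$ for some $\theta$. Summing over subsets gives $\Pi\le4^p(pN+1)^{n^2}$. Lemma~\ref{lem:count} yields $p=O(N\ln(pN))$, so $p=O(N\ln N)$.
\end{proof}

\begin{proof}[Proof of (b)]
We count sign patterns of polynomials, as in Ref.~\cite{goldberg}, after replacing the free energy by an algebraic function. Now $\theta$ has at most $5n^2$ components. Let $H$ be the Hamiltonian for one probe, and let $\Phi(A)=\ln\Tr e^{-A}$. The function $x\mapsto\Phi(H-xZ_i)$ has derivative $\langle Z_i\rangle$ at zero and second derivative in $[0,1]$. If $\xi$ is returned, then $\xi_i\langle Z_i\rangle\ge0.2$. With $A_\pm=H\mp Z_i/5$ this gives
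\begin{equation}
\xi_i[\Phi(A_+)-\Phi(A_-)]\ge0.08-0.02=0.06 .\label{eq:sign}
\end{equation}

Put $d=2^n$ and $k=200d+1$. Let $\Phi_k(A)$ be the unique $y$ with $A+y\ge0$ and
\begin{equation}
\Tr\,[1+(A+y)/k]^{-k}=1 .
\end{equation}
It is continuous in $A$. For $x\ge0$ we have $0\le(1+x/k)^{-k}-e^{-x}\le1/(k-1)$, and so $0\le\Phi_k-\Phi\le0.006$. Moreover, $\Phi_k(A)$ is a root of
\begin{equation}
P_A(y)=\det(k+A+y)^k-k^k\Tr[{\rm adj}(k+A+y)^k].
\end{equation}
This polynomial is monic in $y$ and has total degree $kd$ in $(y,\theta)$.

The resultant in $y$ of $P_{A_+}(y+\eta)$ and $P_{A_-}(y)$ is a polynomial in $(\theta,\eta)$ of degree at most $2(kd)^2$. For each $\theta$ it is a nonzero polynomial in $\eta$. It vanishes whenever
\begin{equation}
\Phi_k(A_+)-\Phi_k(A_-)-\eta\label{eq:diff}
\end{equation}
does. Let $\mathcal R$ be the product of these resultants over the $p$ probes and the $N$ sites. On each connected component of $\{\mathcal R\ne0\}$, all the functions (\ref{eq:diff}) have constant sign. For any $\theta$ there is an $\eta$ with $|\eta|<0.01$ and $\mathcal R(\theta,\eta)\ne0$. By (\ref{eq:sign}), the signs at that point are the bits of the returned strings. So $\Pi$ is at most the number of components.

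The set $\{\mathcal R\neq0\}$ is homeomorphic to $\{x\mathcal R=1\}$, with one more variable $x$. By Milnor's theorem \cite{milnor}, the zero set in $\mathbb R^m$ of a polynomial of degree $\Delta$ has at most $\Delta(2\Delta-1)^{m-1}$ components. Thus $\ln\Pi=O(n^2(n+\ln p))$, and Lemma~\ref{lem:count} gives $p=O(N^2)$.
\end{proof}

\begin{proof}[Proof of (c)]
We work with $2H_\chi(1/2)=-\sum X_k+H_P$, and identify a qubit with the bit $(1-Z)/2$. Label the memories by $(i,j)\in\{1,\dots,N\}^2$ and read them as $N$-bit integers $W_{ij}$. Let $x$ be the integer held by the visible bits. Add row bits $r_i$, column bits $y_j$ and $N$ mediator qubits. For the moment, omit the transverse field on all but the mediators.

For a small $\eps>0$, give the bit of mediator $j$ the coefficient
\begin{equation}
u_j=\eps\Big(x+\sum_iW_{ij}r_i\Big)+\eps^{-4}(1-y_j)\ge0 .
\end{equation}
Its ground energy is $g(u_j)$, where $g(u)=u/2-\sqrt{1+u^2/4}$. For $u>0$ we have $-\min\{1,1/u\}\le g(u)\le0$. Set $h=\eps^3$ and add the Ising terms
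\begin{align}
&(N+2)\Big[\Big(\sum_ir_i-1\Big)^2+\Big(\sum_jy_j-1\Big)^2\Big]\nonumber\\
&+\frac{\eps^2x^2}4-\frac{\eps x}2+\sum_{ij}\Big(\frac{\eps^2W_{ij}^2}4-\frac{\eps W_{ij}}2\Big)r_iy_j .
\end{align}
The first line forces a ground state to select one row $i$ and one column $j$. Since $g(u)=-1+u/2-u^2/8+O(u^4)$, the energy at fixed $N$ is then
\begin{equation}
-1+\frac{\eps^2}8(x-W_{ij})^2-\eps^3\sum_k\chi_kZ_k+O(\eps^4).
\end{equation}
For small $\eps$, every minimizer has $x=W_{ij}$, and this memory is nearest to $\chi$.

Finally, give each of the $3N$ visible, row and column qubits a partner, coupled by $-BZZ'$, and restore the transverse field everywhere. As $B\to\infty$, the ground state approaches the ground space of the Hamiltonian compressed to aligned pairs. The compression removes the transverse field on the pairs, so it is the Hamiltonian just analysed. One large $B$ serves all $2^N$ probes. Tightness of (b) follows from (\ref{eq:ball}).
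\end{proof}

\section{Recall with a programmable quantum annealer}
\label{sec:build}

This section proves Theorem~\ref{thm:store}. We encode the memories as phases in Sec.~\ref{sec:crt}, and give a periodic program that reads them in Sec.~\ref{sec:prog}. In Sec.~\ref{sec:win} the program is run by switching local fields. Section~\ref{sec:clock} builds a clock that does the switching, and Sec.~\ref{sec:embed} embeds everything in the anneal (\ref{eq:anneal}).

Call a quantity \emph{polynomial} if it is at most $(pN)^{O(1)}$, and \emph{moderate} if it is at most $\exp[O(p/N+\ln N)]$. Polynomial quantities are moderate, because $\ln p\le p/N+\ln N$. Each parameter below that is chosen large is moderate, and each that is chosen small has a moderate inverse. We put $\eps=N^{-2}$ and incur a total error $O(\eps)$ in norm, uniformly in $\chi$.

Global phases are ignored. By the \emph{generator} of an evolution we mean $H$ in $i\,d\psi/ds=H\psi$. We often use Duhamel's bound: two propagators differ by at most the integral of the norm of the difference of their generators. Qubits are identified with bits $z=(1-Z)/2$, and $|z|$ is the Hamming weight. Ising energies are then the quadratic polynomials in the bits.

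\subsection{Storing the memories in phases}
\label{sec:crt}

Let
\begin{equation}
\ell=\lceil\log_2(pN)\rceil,\qquad\nu=\lceil p/(N\ell)\rceil .
\end{equation}
Choose $Q$, two less than a power of two, with $(pN)^2\le Q\le4(pN)^2$. Let $M\ge Q$ be a power of two of polynomial size, to be fixed later.

By the prime number theorem, $(2M,3M]$ contains at least $M/(2\ln M)$ primes. Hence some block $q_0,\dots,q_0+Q-1$ in this interval contains at least $Q/(4\ln M)\ge\nu$ primes. Call $q$ \emph{active} if it is among the first $\nu$ members of the block that have no prime factor up to $Q$. Active numbers are odd. They are pairwise coprime, since their differences are less than $Q$.

Write each memory as $N$ bits preceded by a marker bit $1$. Add zero strings until there are $\nu N\ell$ strings. Label them by $(q,i,t)$, with $q$ active, $1\le i\le N$ and $0\le t<\ell$. For $0\le j\le N$, let $W_{qij}$ be the $\ell$-bit integer whose bit $t$ is bit $j$ of string $(q,i,t)$.

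Define
\begin{equation}
\beta_q=\frac{(q-M)M^2}{q^3}.\label{eq:betaq}
\end{equation}
For active $q$ the numerator is invertible modulo $q^3$. By the Chinese remainder theorem there are integers $0\le A_{ij}<\prod_{q\ \rm active}q^3$ such that
\begin{equation}
A_{ij}\beta_q\equiv-\frac{W_{qij}}{2^\ell}+O(M^{-3})\pmod 1\label{eq:crt}
\end{equation}
for all active $q$ at once. These integers are moderate:
\begin{equation}
\ln(1+A_{ij})\le3\nu\ln(3M)=O(p/N+\ln N).
\end{equation}
The \emph{memory gate} acts on a register of bits $\zeta_0,\dots,\zeta_N$ as
\begin{equation}
\mathcal O_{qi}=\exp\Big(-2\pi i\,\beta_q\sum_jA_{ij}\zeta_j\Big).
\end{equation}
For active $q$ it is within $O(N/M^3)$ of the ideal gate $\exp(2\pi i\sum_jW_{qij}\zeta_j/2^\ell)$. For every $q$ it acts trivially when $\zeta=0$.

\subsection{The recall program}
\label{sec:prog}

Let $x_i=(1-\chi_i)/2$. Our circuits use Hadamard gates, CNOT gates, phase gates $e^{-i\varphi z}$, and the gates $X^{x_i}$ on visible qubit $i$.

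\begin{lemma}\label{lem:prog}
There are circuits $U_0,U_1$ with $O(N)$ gates on $O(N)$ \emph{data qubits}, and a polynomial $L$ that is one less than a power of two, with the following property. Start from the zero state. For each $q$ in the block in increasing order, and for each $i=1,\dots,N$, apply $(U_1\mathcal O_{qi}U_0)^L$, using the ideal memory gate for active $q$. After each $q$ the data are in a basis state. At the end, the visible bits hold the sum modulo $2$ of the memories within distance $R$ of $\chi$.

Each qubit shares gates with $O(1)$ others. For large $N$, the exponent in the bound on $L$ does not depend on that of $M$.
\end{lemma}

\begin{proof}
Call $U_1\mathcal O_{qi}U_0$ a \emph{round}. We first read a word $W=W_{qij}$ by exact phase estimation \cite{kitaev,griffiths}. Suppose its bits below position $t$ are known. Apply a Hadamard gate to a fresh qubit. For $2^{\ell-1-t}$ rounds, copy this qubit to $\zeta_j$ before the memory gate and undo the copy afterwards. It acquires the relative phase $2\pi W/2^{t+1}$. Controlled phases remove the contribution of the known bits, and a second Hadamard gate leaves bit $t$ in the qubit. If the known bits are kept in a cyclic shift register, the correction is the same circuit for every $t$. Repeating the operation erases the bit, so the word can be erased in reverse order.

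For each $(q,i)$, run the following program.
\begin{enumerate}
\item Divide $q$ by each of $2,\dots,Q$ by long division, one quotient bit per step. Count the zero remainders, undoing each division after use. Mark $q$ active if the count is zero and $q$ does not exceed the largest active number.
\item If $q$ is active, do the following for $t=0,\dots,\ell-1$.
(i) For each $j$, read $W_{qij}$, add its bit $t$ to position $j$ of a work register, and erase the word.
(ii) If the marker in the work register is $1$ and the other bits are within distance $R$ of the probe, add them to the visible bits modulo $2$.
(iii) Repeat (i), which clears the work register.
\item Undo step 1.
\end{enumerate}
This has the required effect, and $\zeta$ stays zero when $q$ is not active.

The program consists of boundedly many instructions in loops of bounded depth. All registers have $O(N)$ bits, since $p\le2^N$. Addition, comparison, shifts, Hamming weight and selection of an indexed bit have circuits of size $O(N)$, which remain of that size when made reversible \cite{bennett}. For large $N$, every loop can be padded to a fixed length of at most $4(pN)^2$.

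A counter with boundedly many digits can therefore record the position in the program, as well as $q$ and $i$. The circuit $U_0$ performs the copy to $\zeta_j$ if the counter calls for it. The circuit $U_1$ undoes that copy, applies each instruction controlled on its being due, and advances the counter. Idle rounds bring $L$ to the required form. To make the probe available, $U_1$ begins by copying it to ancillas and ends by erasing them. A copy uses the sequence CNOT, $X^{x_i}$, CNOT, $X^{x_i}$ on visible qubit $i$ and its ancilla.

Finally, give every other gate its own sites, as in Ref.~\cite{oliveira}. Swap its operands there from their previous sites, and swap them home when they are no longer in use. This bounds the number of neighbours and keeps the size $O(N)$.
\end{proof}

\subsection{Gates from switched local fields}
\label{sec:win}

We use always-on couplings and bring one qubit at a time into resonance, in the spirit of Ref.~\cite{benjamin}. Let $m$ be the number of data qubits. For a large $D\in2\pi\mathbb Z$ put
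\begin{equation}
E_0=-D\Big(\sum_{i\le N}x_iz_i+\sum_{\{k,l\}}c_{kl}z_kz_l\Big).\label{eq:e0}
\end{equation}
The second sum runs over pairs that share a gate. By edge colouring, choose bounded weights $c_{kl}\in\{2,4,8,\dots\}$ that are distinct at each qubit. Raising $z_k$ then lowers $E_0$ by $D\sigma_k$, where $\sigma_k$ is an integer in a bounded range $[0,c_*)$. Its value determines all the neighbours of $k$, including the probe bit if $k$ is visible.

Consider evolution for unit time under $-\frac\pi4\sum X_k+E_0+E_{\rm f}$, with a linear field $E_{\rm f}$ of one of three kinds.
\begin{enumerate}
\item $E_{\rm f}=Dc_*|z|+\varphi z_k$, with $0\le\varphi<2\pi$.
\item $E_{\rm f}=Dc_*(|z|-z_k)+D\sigma z_k$, with $\sigma$ an integer.
\item $E_{\rm f}=Dc_*|z|+2\pi\beta_q\sum_jA_{ij}\zeta_j$.
\end{enumerate}
Every flip changes the energy by at least $D$, except the flip of $z_k$ in case 2 when $\sigma_k=\sigma$, which changes it by zero. Lemma~\ref{lem:off} removes the other flips with error $O(m^2/D)$. Multiples of $D$ contribute no phase. So the three cases implement $e^{-i\varphi z_k}$, the rotation $e^{i\pi X_k/4}$ conditioned on $\sigma_k=\sigma$, and $\mathcal O_{qi}$.

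Running through the values of $\sigma$ gives the unconditional rotation. It also gives $iX_k$ controlled by any one neighbour or by the probe bit. With phase gates, these produce all our gates. A round thus takes a fixed sequence of $P=O(N)$ \emph{slots}, one of which is the memory gate. Each $q$ takes $K=NLP$ slots, which we call an \emph{epoch}.

We now place the epochs in the sweep. Put
\begin{equation}
\lambda=\frac s{1-s},\qquad\Gamma(s)=\frac{(1-s)^2}s .
\end{equation}
Then $\Gamma\,ds=\alpha\,d\lambda$ and $s\,ds=\beta\,d\lambda$, where
\begin{equation}
\alpha(\lambda)=\frac1{\lambda(1+\lambda)^3},\qquad\beta(\lambda)=\frac{\lambda}{(1+\lambda)^3}.
\end{equation}
For $0\le a<Q$, the epoch of $q=q_0+a$ starts at $\lambda_a=q/M-1\in(1,2]$. The purpose of this choice is that
\begin{equation}
\beta(\lambda_a)=\beta_q .\label{eq:key}
\end{equation}
The epoch consists of $K$ consecutive windows of width $w$ in $\lambda$, where $Kw\le1/(2M)$. Write $\alpha_0,\beta_0$ for the values at $\lambda_0$, and define the generator
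\begin{equation}
H_D(s)=-\gamma\Gamma(s)\sum_kX_k+\frac{s\,(E_0+E_{\rm f})}{w\beta_0},\quad\gamma=\frac\pi{4w\alpha_0}.\label{eq:hd}
\end{equation}
In each window $E_{\rm f}$ is the field of the corresponding slot, except that in a memory slot we replace $\beta_q$ by the constant $\beta_0$. No field then depends on $q$. Outside the epochs, $E_{\rm f}=D_\infty|z|$.

\begin{lemma}\label{lem:data}
For suitable $D,M,w,D_\infty$ and all sufficiently small $s_0>0$, evolution under $H_D$ from $s_0$ to $1$ takes $\ket+^{\otimes m}$ to within $O(\eps)$ of the final state of Lemma~\ref{lem:prog}.
\end{lemma}

\begin{proof}
Rescale a window to unit length. Its generator becomes
\begin{equation}
-\frac{\pi\alpha(\lambda)}{4\alpha_0}\sum_kX_k+\frac{\beta(\lambda)}{\beta_0}(E_0+E_{\rm f}).
\end{equation}
In the term containing $A_{ij}$, replace $\lambda$ by $\lambda_a$. By (\ref{eq:key}), this restores the factor $\beta_q$. In all other terms replace $\lambda$ by $\lambda_0$. Including the errors found earlier, the error per window is
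\begin{equation}
O\Big(\frac{m^2}D+\frac{mDQ}M+\frac N{M^3}+NKw\max_{ij}A_{ij}\Big).
\end{equation}
There are $QK$ windows. For large $N$ we have $m,P\le N^2$, so $QK$ has a polynomial bound independent of the exponent of $M$. Choose $D$ and then $M$ polynomial, and then $w$ small, so that the total error is $O(\eps)$. We also require $\gamma\ge m/\eps$.

It remains to treat the time outside the epochs. Choose $s_1\le1/4$ so small that omitting $E_0$ on $[s_0,s_1]$ costs at most $\eps$. Each qubit is then a two-level system whose mixing angle $\vartheta$ and half-gap $\omega$ satisfy
\begin{equation}
\tan\vartheta=\frac{D_\infty\lambda^2}{2\gamma w\beta_0},\qquad\frac{\vartheta'}\omega=\frac{2\sin\vartheta\cos^2\vartheta}{\gamma(1-s)^3}.
\end{equation}
By Eq.~(\ref{eq:two}), it follows its ground state with error $O(1/\gamma)$, whatever the value of $D_\infty$. For large $D_\infty$ and small $s_0$, this takes $\ket+$ to $\ket0$ with error $O(\eps/m)$.

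On the remaining idle intervals, every flip changes $E_0+E_{\rm f}$ by at least $D_\infty-Dc_*$. For large $D_\infty$, Lemma~\ref{lem:off} removes the transverse field with total error $O(\eps)$. What is left is diagonal, and the ideal state on these intervals is a basis state.
\end{proof}

\subsection{A clock of linear size}
\label{sec:clock}

The clock must pass through up to exponentially many states using $O(N)$ qubits. To control its gap, we make consecutive states differ in boundedly many bits.

We use skew binary counters \cite{myers}. Digit $j=1,\dots,d$ has weight $2^j-1$ and value $0$, $1$ or $2$. A digit may equal $2$ only if all lower digits vanish. Represent each digit by two bits, indicating the values $1$ and $2$. The counter's value is then linear in the bits, and validity only forbids certain pairs of bits from both being $1$. Induction on the top digit shows that each of $0,\dots,2^{d+1}-2$ occurs exactly once, and that consecutive values differ in at most three bits. The largest value has a single nonzero bit.

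The clock has two such counters, $a\in[0,Q]$ for the epoch and $k\in[0,L-1]$ for the round. It also has an on-bit $o$, row bits $r_1,\dots,r_N$, slot bits $y_1,\dots,y_P$, and bits $e_1,\dots,e_N$. Let $y_*$ be the bit of the memory slot. A configuration is \emph{legal} if both counters are valid and
\begin{gather}
\sum_ir_i=\sum_cy_c=o,\qquad e_i=r_iy_*,\nonumber\\
o=0\Rightarrow k=0,\qquad a=Q\Rightarrow o=0 .
\end{gather}
There is a nonnegative, integer-valued quadratic polynomial ${\rm Pen}$ that vanishes exactly on legal configurations. Use squares for the linear constraints, products of two bits or their complements for the forbidden pairs and the implications, and $r_iy_*-2e_i(r_i+y_*)+3e_i$ for $e_i$.

The position within an epoch and the overall position are the linear functions
\begin{align}
u&=o+LP\sum_i(i-1)r_i+Pk+\sum_c(c-1)y_c,\nonumber\\
v&=(K+1)a+u .
\end{align}
The legal configurations correspond bijectively to $v=0,\dots,Q(K+1)$, and consecutive ones differ in $O(1)$ bits. The value $u=0$ means idle, and $u=1,\dots,K$ labels the windows. The configuration with $v=0$ is the zero string.

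The step from $v$ to $v+1$ should occur at $\lambda=\lambda_0+a/M+uw$. These \emph{breakpoints} lie in $(1,5/2]$ and increase by at least $w$ at each step. The sum of the breakpoints of all steps before $v$ is
\begin{align}
E_*={}&\lambda_0v+\frac{(K+1)a(a-1)/2+au}M\nonumber\\
&+\frac w2\big[aK(K+1)+u(u-1)\big],
\end{align}
which is quadratic in the bits. The legal minimizer $z^*(s)$ of $E_*-\lambda v$ is therefore exactly the desired clock state.

We couple the clock to the data by writing
\begin{equation}
E_{\rm f}=\sum_cy_cE_{{\rm f},c}+2\pi\beta_0\sum_{ij}A_{ij}e_i\zeta_j+(1-o)D_\infty|z|.\label{eq:couple}
\end{equation}
Here $E_{{\rm f},c}$ is the field of slot $c$ without the memory term. This expression is bilinear in clock and data bits. At $z^*(s)$ it gives the field of Sec.~\ref{sec:win}.

To drive the clock we will have two functions available,
\begin{equation}
\eta_r(s)=\frac{b_rs}{\sqrt{(1-s)^2+b_r^2s^2}},\qquad r=1,2.\label{eq:eta}
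\end{equation}
With $m_C$ clock bits $z_C$, define
\begin{align}
E_C&=D_C\,{\rm Pen}+E_*-\frac{\eta_1}{b_1}v+F(1-\eta_2)|z_C|,\label{eq:ec}\\
G(s)&=-\theta(1-s)^2\sum_{\rm clock}X+s^2E_C .
\end{align}
For small $b_1$, the ratio $\eta_1/b_1$ approximates $\lambda$. The last term of $E_C$ resets the clock at the start of the sweep.

\begin{lemma}\label{lem:clock}
For suitable $D_C,F,b_1,b_2,\theta$, a large $\Lambda$ and $s_0=1/\Lambda$, the following holds. Start clock and data in $\ket+$ states at $s_0$, and evolve to $s=1$ under $\Lambda G(s)/s+H_D(s)$, with the coupling (\ref{eq:couple}). The result is within $O(\eps)$ of a product of a clock state and the final state of Lemma~\ref{lem:prog}.
\end{lemma}

\begin{proof}
Fix a small $\delta\le w/100$, and choose the parameters in this order.
\begin{enumerate}
\item $b_1$ is so small that $|\eta_1/b_1-\lambda|\max v\le\delta$ for $\lambda\le3$.
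\item $D_C$ is so large that the first three terms of $E_C$ total at least $1$ on illegal configurations, for all $s$. They vanish on the zero string.
\item $F$ is at least $100$ times their largest norm.
\item $b_2\ge1/\delta$ is so large that $F(1-\eta_2)m_C\le\delta$ for $s\ge1/4$. Put $s_*=1/(1+b_2)$.
\item $\theta$ is small compared with $s_*^2\delta/m_C$.
\end{enumerate}

We first bound the gap of $G$. For $s\le s_*$ we have $1-\eta_2\ge1/4$. The transverse and reset terms form a sum of one-qubit terms, with gap at least $\max\{\theta,s^2F/4\}$. The rest has norm at most $s^2F/100$. So the gap of $G$ is at least $\theta/2$.

For $s_*\le s\le1/4$, the zero string minimizes $E_C$ with margin at least $2/3$. For $s\ge3/4$, the last legal configuration minimizes it with margin at least $1/4$. In both ranges the gap of $G$ is at least $s_*^2/8$.

For $1/4\le s\le3/4$, the legal values of $E_C$ are within $2\delta$ of $E_*-\lambda v$. As a function of $v$, the latter has second differences at least $w$. Hence all configurations except two consecutive legal ones are at least $w/4$ above the minimum. These two differ in $O(1)$ bits, so Lemma~\ref{lem:gap} applies.

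The inverse gap of $G$ is thus moderate on all of $[0,1]$. So are the norms of $G$ and its first two derivatives. Let $\psi_C(s)$ be its positive ground state. By the second consequence of Lemma~\ref{lem:elim}, the clock follows $\psi_C(s)$, and the data evolve under $H_D$ with the clock bits replaced by their expectations. The error is a moderate multiple of $\ln\Lambda/\Lambda$. Also $\psi_C(s_0)$ differs from the initial clock state by a moderate multiple of $s_0$.

Suppose $s\ge s_*$ and $\lambda$ is not within $5\delta$ of a breakpoint. Then $z^*(s)$ minimizes $E_C$ with margin at least $\delta$. The variational principle gives $s^2\langle E_C-\min E_C\rangle\le\theta m_C$. So $\psi_C$ has weight at most $\theta m_C/(s_*^2\delta)$ away from $z^*$. The excluded values of $s$ have measure $O(QK\delta)$. The coupling between clock and data has moderate norm and was fixed before $\delta$. For small $\delta$ and $\theta$, we may therefore replace the expectations by $z^*(s)$ at a cost $O(\eps)$. Now take $\Lambda$ large and apply Lemma~\ref{lem:data}.
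\end{proof}

\subsection{Embedding in a linear anneal}
\label{sec:embed}

The generator of Lemma~\ref{lem:clock} acts on $m'=O(N)$ logical qubits and has the form
\begin{equation}
H_L(s)=-\Gamma(s)\sum_k\gamma_kX_k+s\,(E+\eta_1E_1+\eta_2E_2).\label{eq:hl}
\end{equation}
Here $E$ is quadratic, $E_1$ and $E_2$ are linear, and all coefficients are moderate. Each $\gamma_k$ is $\gamma$ or $\Lambda\theta$. We may assume $\gamma_k\ge m'/\eps$, by our freedom to make $w$ small and $\Lambda$ large.

Represent each logical qubit by a ferromagnetic pair, a standard perturbative encoding (see, for example, Ref.~\cite{bravyi}). Add two driver qubits, with operators $Z^{(1)},Z^{(2)}$. Their role resembles that of the weakly pinned spins that cause level crossings in Ref.~\cite{amin}. With $B_k=T/\gamma_k$, set
\begin{align}
H_P={}&-\sum_kB_kZ_kZ_k'-b_1Z^{(1)}-b_2Z^{(2)}\nonumber\\
&+\frac1T\big(E+Z^{(1)}E_1+Z^{(2)}E_2\big).\label{eq:final}
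\end{align}
The energies $E,E_1,E_2$ act on the unprimed qubits. The probe occurs only through (\ref{eq:e0}), where
\begin{equation}
-Dx_iz_i=-\tfrac D4\chi_iZ_i+\tfrac D4Z_i+{\rm const}.
\end{equation}
So (\ref{eq:final}) has the form (\ref{eq:hp}), with $h=D/(4w\beta_0T)$ and with $H_{\rm mem}$ independent of $\chi$. The physical generator is $TH_\chi(s)$. We choose $T$ last.

In each pair, introduce two new qubits by
\begin{equation}
\bar Z=Z,\quad\bar X=XX',\qquad\tilde Z=ZZ',\quad\tilde X=X' .
\end{equation}
The first is the logical qubit. The pair's own contribution to the generator is
\begin{equation}
-T\big[(1-s)(1+\bar X)\tilde X+sB\tilde Z\big].\label{eq:pair}
\end{equation}

\emph{The interval $[0,s_0]$.} The second line of (\ref{eq:final}) contributes to the generator a moderate multiple of $s\Lambda$, with a factor independent of $\Lambda$ and $T$. Since $s_0=1/\Lambda$, it can be omitted at a cost $O(\eps)$. Each pair then stays in the sector $\bar X=1$. There it is a two-level system with
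\begin{equation}
\omega=T\hat\omega,\quad\hat\omega=\sqrt{4(1-s)^2+s^2B^2},\quad\frac{\vartheta'}\omega=\frac{2B}{T\hat\omega^3}.
\end{equation}
For $B\ge2$ the function $\hat\omega$ is convex and at least $1$. By Eq.~(\ref{eq:two}), pair $k$ follows its ground state with error $O(B_k/T)=O(1/\gamma_k)$. These errors sum to $O(\eps)$. The drivers follow their ground states with error a moderate multiple of $1/T$.

\emph{The interval $[s_0,1]$.} In the sector $\bar X=1$ of each pair, rotate the second qubit by the angle $\arctan[2(1-s)/(sB)]$, so as to diagonalize (\ref{eq:pair}). This angle is monotone, is $O(1/(s_0B))$, and vanishes at $s=1$. We neglect the derivative of the rotation and its effect on the second line of (\ref{eq:final}). The integrated error is a moderate multiple of $1/T$.

In the rotated frame $\tilde Z$ is then conserved, and the state at $s_0$ has $\tilde Z=\bar X=1$. On the subspace $\tilde Z=1$, the term (\ref{eq:pair}) becomes
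\begin{equation}
-TsB-\tfrac T2(\hat\omega-sB)(1+\bar X).
\end{equation}
For pair $k$,
\begin{equation}
\tfrac T2(\hat\omega-sB_k)=\gamma_k\Gamma(s)+O\big(\gamma_k^3s_0^{-3}T^{-2}\big).
\end{equation}
This is the transverse term of (\ref{eq:hl}).

Finally, apply Lemma~\ref{lem:elim} to the drivers. Driver $r$ has generator $-T[(1-s)X^{(r)}+sb_rZ^{(r)}]$, with gap at least $T\min\{1,b_r\}$. Its ground state has $\langle Z^{(r)}\rangle=\eta_r(s)$. With an error that is a moderate multiple of $1/T$, the logical qubits therefore evolve under $H_L$.

A moderate $T$ makes all these errors $O(\eps)$. By Lemmas~\ref{lem:prog} and \ref{lem:clock}, the unprimed visible qubits yield the unique memory within distance $R$, except with probability $O(N^{-2})$. There are $2m'+2=O(N)$ qubits, and $T$ and all couplings are moderate. This proves Theorem~\ref{thm:store}. \hfill$\square$

\section{Discussion and conclusion}
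\label{sec:disc}

For a coherent linear anneal on a sufficiently large linear number of qubits, each coupling holds of order $\ln\tau$ recallable bits, until the memories become too crowded to distinguish. The counting bound is thus attained up to a constant by a single forward sweep. Equilibrium recall behaves differently. An Ising coupling holds $O(\ln N)$ bits and a two-local quantum coupling holds $O(N)$, however precisely they are set. Any superpolynomial $\tau$ therefore beats every Ising equilibrium memory of the same size, and any $\tau=e^{\omega(N)}$ beats the infinitely slow anneal.

These are statements of principle. Our learning rule is far from Hebbian, and the number of hidden qubits per visible qubit is a large constant. The construction needs coherence for the whole sweep and couplings accurate to of order $\ln\tau$ bits. Likewise, $N^2$ memories in a ground state require of order $N$ bits per coupling. The separations compare recall methods on networks of spins. They do not assert an advantage over a classical computer that is given the same number of bits. For practice, the relevant consequence is that polynomial cost gives order $N\ln N$ random memories and no more.

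We do not know whether the law $N\ln\tau$ persists without hidden qubits or for a general smooth schedule, since Eq.~(\ref{eq:key}) uses the linear one. It would also be useful to know how the capacity passes from $N\ln\tau$ to its equilibrium value as the annealer is coupled to a bath.

\appendix
\section{Elimination of fast degrees of freedom}

The two lemmas here are standard integration-by-parts estimates \cite{kato,jansen,burgarth}. We include proofs to make the dependence on the parameters explicit. We write ${\rm Var}$ for total variation.

\begin{lemma}\label{lem:elim}
Let $G(s),V(s)$ be smooth Hermitian matrices on an interval. Let $\Psi(s)$ be a smooth isometry onto $\ker G(s)$, with $\Psi^\dagger\Psi'=0$. Put $Y=G^+(V\Psi-i\Psi')$, where $G^+$ is the pseudoinverse. Suppose $\psi$ has generator $G+V$, the unit vector $\phi$ has generator $V_e=\Psi^\dagger V\Psi$, and $\psi=\Psi\phi$ initially. Then
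\begin{equation}
\|\psi-\Psi\phi\|\le2\sup\|Y\|+\int\big(\|Y'\|+2\|V\|\|Y\|\big)ds .
\end{equation}
\end{lemma}

\begin{proof}
We have $GY=V\Psi-\Psi V_e-i\Psi'$. Hence $\tilde\psi=(\Psi-Y)\phi$ satisfies
\begin{equation}
i\tilde\psi'-(G+V)\tilde\psi=(-iY'-YV_e+VY)\phi .
\end{equation}
Integrate, and bound $\tilde\psi-\Psi\phi$ at both ends.
\end{proof}

In our applications we subtract the ground energy, and $\Psi$ is a real nondegenerate ground state tensored with an identity. Then $\Psi^\dagger\Psi'=0$. By the usual perturbation formulas, $\Psi',\Psi'',G^+$ and $(G^+)'$ are bounded by polynomials in the inverse gap and the norms of $G,G',G''$. There are three consequences.

First, suppose these quantities and the norms of $V,V'$ are moderate. For the generator $\Lambda G+V$, the error is a moderate multiple of $1/\Lambda$.

Second, for the generator $(\Lambda G+V)/s$ on $[s_0,1]$, we get $Y=G^+(V\Psi-is\Psi')/\Lambda$. The error is then a moderate multiple of $[1+\ln(1/s_0)]/\Lambda$.

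Third, take the generator $-\omega(X\cos\vartheta+Z\sin\vartheta)$, with $\vartheta$ increasing in $[0,\pi/2]$. Here $Y$ is the excited state times a number of modulus $\vartheta'/(4\omega)$. The error in following the ground state is
\begin{equation}
O\big(\sup(\vartheta'/\omega)+{\rm Var}(\vartheta'/\omega)\big).\label{eq:two}
\end{equation}

\begin{lemma}\label{lem:off}
Let $H=-g(s)\sum_kX_k+b(s)E$ act on $m$ qubits, with $g\ge0$, $b>0$ and $E$ diagonal and constant. Deleting all flips that change $E$ by at least $\Delta$ changes the propagator by at most
\begin{equation}
\frac m\Delta\Big[{\rm Var}(g/b)+2\sup(g/b)\Big(1+m\int g\,ds\Big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Split $\sum X_k=X_{\rm off}+X_{\rm res}$ into the deleted and retained flips. Let $Y_0$ have entries $(X_{\rm off})_{zz'}/[E(z)-E(z')]$ where $X_{\rm off}$ is nonzero, and zero elsewhere. Then $\|Y_0\|\le m/\Delta$ and $[E,Y_0]=X_{\rm off}$. With $Y=-(g/b)Y_0$ and $H_{\rm res}=bE-gX_{\rm res}$,
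\begin{equation}
(1+Y)H-H_{\rm res}(1+Y)=gX_{\rm res}Y-gY\sum_kX_k .
\end{equation}
So if $\psi$ has generator $H$, then $(1+Y)\psi$ solves the equation for $H_{\rm res}$ with a remainder of norm at most $\|Y'\|+2mg\|Y\|$. Integrate as before.
\end{proof}

\section{Bound on the gap of the clock}

\begin{lemma}\label{lem:gap}
Let $H=-\theta\sum_kX_k+E$ act on $m$ qubits, with $E$ diagonal, $\min E=0$ and $\max E=\bar E$. Suppose $E\ge\delta$ except at two configurations $z,z'$ at distance at most $d$, and $0<m\theta\le\delta/100$. Then the gap is at least
\begin{equation}
\frac\theta{16d}\Big(\frac\theta{\bar E+m\theta}\Big)^{2d}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the gap is less than $\delta/100$. Let $\psi_0>0$ and $\psi_1$ be real normalized ground and first excited states. The ground energy lies in $[-m\theta,0]$. So both states have $\langle E\rangle\le\delta/50$, and weight at most $1/50$ outside $\{z,z'\}$. Their restrictions to $\{z,z'\}$ are nearly orthonormal, which gives
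\begin{equation}
|\psi_0(z)\psi_1(z')-\psi_0(z')\psi_1(z)|\ge\tfrac12 .
\end{equation}
Hence $r=\psi_1/\psi_0$ satisfies $|r(z)-r(z')|\ge1/2$.

Put $c=\theta/(\bar E+m\theta)$. The eigenvalue equation gives $\psi_0(y)\ge c\,\psi_0(x)$ for neighbouring $x,y$. One of $\psi_0(z),\psi_0(z')$ is at least $1/2$, so $\psi_0\ge c^d/2$ along a shortest path between them. The gap equals
\begin{equation}
\theta\sum_{\{x,y\}}\psi_0(x)\psi_0(y)\,[r(x)-r(y)]^2,
\end{equation}
summed over the edges of the cube. Keep only the edges of that path and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{thebibliography}{99}
\bibitem{hopfield} J. J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).
\bibitem{mceliece} R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, IEEE Trans. Inf. Theory \textbf{33}, 461 (1987).
\bibitem{cover} T. M. Cover, IEEE Trans. Electron. Comput. \textbf{14}, 326 (1965).
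\bibitem{gardner} E. Gardner, J. Phys. A \textbf{21}, 257 (1988).
\bibitem{demircigil} M. Demircigil, J. Heusel, M. L\"owe, S. Upgang and F. Vermet, J. Stat. Phys. \textbf{168}, 288 (2017).
\bibitem{lucibello} C. Lucibello and M. M\'ezard, Phys. Rev. Lett. \textbf{132}, 077301 (2024).
\bibitem{hillar} C. J. Hillar and N. M. Tran, J. Math. Neurosci. \textbf{8}, 1 (2018).
\bibitem{chaudhuri} R. Chaudhuri and I. Fiete, Adv. Neural Inf. Process. Syst. \textbf{32} (2019).
\bibitem{ventura} D. Ventura and T. Martinez, Inf. Sci. \textbf{124}, 273 (2000).
\bibitem{trugenberger} C. A. Trugenberger, Phys. Rev. Lett. \textbf{87}, 067901 (2001); arXiv:2611.21941.
\bibitem{lewenstein} M. Lewenstein \emph{et al.}, Quantum Sci. Technol. \textbf{6}, 045002 (2021).
\bibitem{neigovzen} R. Neigovzen, J. L. Neves, R. Sollacher and S. J. Glaser, Phys. Rev. A \textbf{79}, 042321 (2009).
\bibitem{seddiqi} H. Seddiqi and T. S. Humble, Front. Phys. \textbf{2}, 79 (2014).
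\bibitem{santra} S. Santra, O. Shehab and R. Balu, \emph{Exponential capacity of associative memories under quantum annealing recall}, arXiv:1602.08149.
\bibitem{wright} L. G. Wright and P. L. McMahon, arXiv:1908.01364.
\bibitem{bartkiewicz} K. Bartkiewicz, P. Tulewicz and A. Miranowicz, arXiv:2611.41586.
\bibitem{bartlett} P. L. Bartlett, V. Maiorov and R. Meir, Neural Comput. \textbf{10}, 2159 (1998).
\bibitem{munoz} H. Munoz-Bauza, H. Chen and D. A. Lidar, npj Quantum Inf. \textbf{5}, 51 (2019).
\bibitem{crosson} E. J. Crosson and D. A. Lidar, Nat. Rev. Phys. \textbf{3}, 466 (2021).
\bibitem{imoto} T. Imoto, Y. Susa, R. Miyazaki, T. Kadowaki and Y. Matsuzaki, arXiv:2402.19114.
\bibitem{werner} M. Werner, arXiv:2607.01227.
\bibitem{kato} T. Kato, J. Phys. Soc. Jpn. \textbf{5}, 435 (1950).
\bibitem{chow} C. K. Chow, in \emph{Proc. 2nd Symp. on Switching Circuit Theory and Logical Design} (1961), p. 34.
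\bibitem{shtarkov} Yu. M. Shtarkov, Probl. Inf. Transm. \textbf{23}, 175 (1987).
\bibitem{goldberg} P. W. Goldberg and M. R. Jerrum, Mach. Learn. \textbf{18}, 131 (1995).
\bibitem{milnor} J. Milnor, Proc. Amer. Math. Soc. \textbf{15}, 275 (1964).
\bibitem{kitaev} A. Yu. Kitaev, arXiv:quant-ph/9511026.
\bibitem{griffiths} R. B. Griffiths and C.-S. Niu, Phys. Rev. Lett. \textbf{76}, 3228 (1996).
\bibitem{bennett} C. H. Bennett, IBM J. Res. Dev. \textbf{17}, 525 (1973).
\bibitem{oliveira} R. Oliveira and B. M. Terhal, Quantum Inf. Comput. \textbf{8}, 900 (2008).
\bibitem{benjamin} S. C. Benjamin and S. Bose, Phys. Rev. Lett. \textbf{90}, 247901 (2003).
\bibitem{myers} E. W. Myers, Inf. Process. Lett. \textbf{17}, 241 (1983).
\bibitem{bravyi} S. Bravyi and M. Hastings, Commun. Math. Phys. \textbf{349}, 1 (2017).
\bibitem{amin} M. H. S. Amin and V. Choi, Phys. Rev. A \textbf{80}, 062326 (2009).
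\bibitem{jansen} S. Jansen, M.-B. Ruskai and R. Seiler, J. Math. Phys. \textbf{48}, 102111 (2007).
\bibitem{burgarth} D. Burgarth, P. Facchi, G. Gramegna and K. Yuasa, Quantum \textbf{6}, 737 (2022).
\end{thebibliography}
\end{document}
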